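# A Short Proof of Identifiability for Bi-Directional MR with Some Invalid Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit identification in bi-directional Mendelian randomization (MR), where two confounded traits may affect each other and some candidate instrumental variables (IVs) are invalid. Xie et al. (2024) proved that three assumptions suffice to identify the valid IV sets, the causal directions and both causal effects. Their proof expands leave-one-out two-stage least squares residuals over arbitrary sets of variants. We prove the same theorem in three short paragraphs, using one linear identity and only pairs of variants. Each variant has a Wald ratio, and a ratio that occurs twice must be the forward effect or the reciprocal of the reverse effect. An observable threshold separates these two values. We also give a graphical condition under which the genericity assumption may be replaced by "for almost all coefficients", and show that this replacement fails in general.

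## 1 Introduction

Mendelian randomization (MR) uses genetic variation to learn how one trait affects another when the two share unmeasured causes. Many analyses fix in advance which trait is the exposure. For some pairs of traits the influence may run both ways, and the directions must then be learned together with the effects.

A genetic variant is a valid instrumental variable (IV) for $X\to Y$ when it meets three conditions:

- **A1.** [*Relevance*] It is correlated with $X$.
- **A2.** [*Exclusion Restriction*] It does not enter the structural equation of $Y$.
- **A3.** [*Randomness*] It has zero correlation with the hidden confounders $\mathbf U$.

Pleiotropic variants violate A2 or A3, and the analyst does not know which variants these are.

Three lines of earlier work bear on our argument. The first groups variants by their Wald ratios and trusts a *majority* or a *plurality* of them (Kang et al., 2016; Hartwig et al., 2017; Guo et al., 2018). The second needs only *two valid IVs*, and looks for them through the tetrad constraint, which says that two Wald ratios agree (Silva and Shimizu, 2017). The third finds the *direction* of an effect by comparing a variant's correlations with the two traits (Hemani et al., 2017; Xue and Pan, 2020). It is also known that the IVs for the reverse effect form a second group with a common ratio (Wang et al., 2021; Li and Ye, 2025).

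Recently, Xie et al. (2024, Theorem 1) showed that the bi-directional model is fully identifiable given two valid IVs for each existing effect, a genericity condition and a variance condition. Their proof passes through four propositions about two-stage least squares (TSLS), pseudo-residuals and orientation. Its central step solves the feedback system, expands a leave-one-out TSLS coefficient in the structural parameters, and treats three configurations of valid and invalid variants. We know of no other proof of this theorem. Related results rest on different hypotheses: a plurality rule with covariance heterogeneity (Li et al., 2024), or independent non-Gaussian direct effects (Mo and Zhao, 2026).

In this paper, we observe that the genericity condition is needed only for pairs of variants. For a pair, it concerns whether two vectors are proportional, and linear maps preserve proportionality. The central computation can therefore be dropped, and the known ideas above finish the proof. Our contributions are the following:

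1. We give a self-contained proof of the theorem of Xie et al. (Appendices A.1–A.3). It uses no TSLS, no pseudo-residuals and no reduced form, and it gives both effects explicitly.
2. We turn the proof into a consistent procedure, and recover the pseudo-residual criterion as a by-product.
3. We examine the almost-everywhere reading of the genericity condition, with a positive result and a counterexample.

The last two items play no part in the first. References to numbered items of Xie et al. follow the arXiv version of July 2024.

## 2 Model Definition and Wald Ratios

### 2.1 Bi-directional MR Model

We observe two traits $X,Y$ and variants $\mathbf G=(G_1,\dots,G_g)^\top$, all with finite positive variance. Write $a=\beta_{X\to Y}$ and $b=\beta_{Y\to X}$ for the causal effects, with $ab\neq1$. The model is that of Xie et al. (2024, Eqs. (1) and (11)):

$$
\begin{aligned}
\mathbf U&=\textstyle\sum_j\gamma_{U,j}G_j+\varepsilon_1,\\
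X&=bY+\textstyle\sum_j\gamma_{X,j}G_j+\gamma_{X,U}^\top\mathbf U+\varepsilon_2,\\
Y&=aX+\textstyle\sum_j\gamma_{Y,j}G_j+\gamma_{Y,U}^\top\mathbf U+\varepsilon_3 .
\end{aligned}\tag{1}
$$

The confounder $\mathbf U=(U_1,\dots,U_m)^\top$ is hidden. The variants are uncorrelated with one another and with the errors. A causal relationship *exists* when its effect is nonzero, and either or both relationships may be absent.

The net contributions of $G_j$ to the equations of $X$ and $Y$ are

$$
p_j=\gamma_{X,j}+\gamma_{X,U}^\top\gamma_{U,j},\qquad q_j=\gamma_{Y,j}+\gamma_{Y,U}^\top\gamma_{U,j}.
$$

Its observable regression coefficients are

$$
x_j=\frac{\operatorname{cov}(G_j,X)}{\operatorname{Var}(G_j)},\qquad y_j=\frac{\operatorname{cov}(G_j,Y)}{\operatorname{Var}(G_j)}.
$$

By A1–A3, $G_j$ is *valid for $X\to Y$* if $x_j\ne0$, $\gamma_{Y,j}=0$ and $\gamma_{U,j}=0$. It is *valid for $Y\to X$* if $y_j\ne0$, $\gamma_{X,j}=0$ and $\gamma_{U,j}=0$. A set of variants is valid for a direction if each member is. We identify variants with their indices.

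***Goal.*** We want to recover the valid IV sets, their directions, and $a$ and $b$ from the distribution of $(X,Y,\mathbf G)$, that is, in the limit of sample size $n\to\infty$.

### 2.2 Wald Ratios

Call $G_j$ *null* if $x_j=y_j=0$. A null variant is valid for neither direction and is assigned no ratio. Every other variant has the Wald ratio

$$
r_j=y_j/x_j\in\mathbb R\cup\{\infty\}.
$$

We use the conventions $y/0=\infty$ for $y\neq0$, $1/\infty=0$ and $|\infty|=+\infty$.

**Proposition 1 (Ratios of Valid IVs).** *If $G_j$ is valid for $X\to Y$, then $r_j=a$. If $G_j$ is valid for $Y\to X$, then $r_j=1/b$.*

This fact is standard; see Li and Ye (2025) and Li et al. (2024, Eq. (3)). We prove it in Appendix A.1.

## 3 Identifiability of the Bi-Directional MR Model

We first show on an example what the ratios reveal, and then state the assumptions and the theorem.

### 3.1 A Motivating Example

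Let $G_1,\dots,G_6,U,\varepsilon_2,\varepsilon_3$ be independent with unit variance, and let

$$
\begin{aligned}
X&=\tfrac13Y+G_1+2G_2+G_5+G_6+U+\varepsilon_2,\\
Y&=\tfrac12X+G_3+2G_4+G_5-G_6+U+\varepsilon_3 .
\end{aligned}
$$

The six ratios are $\tfrac12,\ \tfrac12,\ 3,\ 3,\ \tfrac98,\ -\tfrac34$.

**Observation 1.** Only $\tfrac12=a$ and $3=1/b$ occur twice. They mark the valid sets $\{G_1,G_2\}$ and $\{G_3,G_4\}$.

**Observation 2.** The observable number $\sqrt{\operatorname{Var}(Y)/\operatorname{Var}(X)}=\sqrt{147/128}\approx1.07$ lies between these two values, so it tells us which is which.

### 3.2 Main Identification Results

**Definition 1 (Repeated Ratio).** A value $r$ is a *repeated ratio* if $r=r_i=r_j$ for some $i\ne j$.

The three assumptions below are those of Xie et al. (2024), in our notation.

**Assumption 1 (Valid IV Set).** *Each causal relationship that exists has at least two valid IVs.*

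**Assumption 2 (Generic Identifiability).** *If a set $S$ of at least two variants is valid for neither direction, then for some $j\in S$,*

$$
\sum_{i\in S\setminus\{j\}}x_i\operatorname{Var}(G_i)\,(p_iq_j-q_ip_j)\neq0. \tag{2}
$$

Xie et al. introduce this assumption informally, in terms of Lebesgue measure. They then spell it out as (2), which their proof invokes for invalid sets (their Appendix G.4). For a valid set every summand is zero. Their weight $\bar\beta_i$ equals $(1-ab)x_i$, which gives the same condition. We return to the measure-theoretic wording in Section 5.

**Proposition 2 (Identifying Valid Pairs).** *Under Assumption 2, two distinct variants with the same ratio form a valid IV set for one of the two directions.*

It remains to decide which direction this is.

**Assumption 3.** *$a^2\operatorname{Var}(X)<\operatorname{Var}(Y)$ and $b^2\operatorname{Var}(Y)\le\operatorname{Var}(X)$.*

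Each inequality is automatic when the corresponding relationship is absent. With the observable threshold $\tau=\sqrt{\operatorname{Var}(Y)/\operatorname{Var}(X)}$, the assumption reads

$$
|a|<\tau\le|1/b|. \tag{3}
$$

**Theorem 1 (Identifiability; Xie et al., 2024).** *Under Assumptions 1–3, the covariance matrix of $(X,Y,\mathbf G)$ determines the valid IV sets, the relationship to which each belongs, the causal directions and both causal effects. Explicitly:*

1. *A set of at least two variants is valid for $X\to Y$ if and only if its members share a ratio $r$ with $|r|<\tau$. It is valid for $Y\to X$ if and only if they share a ratio $r$ with $|r|\ge\tau$.*
2. *If a repeated ratio $r$ has $|r|<\tau$, then $a=r$; if there is none, then $a=0$. If a repeated ratio $r$ has $|r|\ge\tau$, then $b=1/r$; if there is none, then $b=0$.*
3. *A relationship exists exactly when its effect in part 2 is nonzero. The set of all its valid IVs is then the largest set that part 1 gives for it.*

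The theorem covers the bi-directional, one-directional and no-effect cases together. Proposition 2 and Theorem 1 are proved in Appendices A.2 and A.3.

**Remark 1.** As in Xie et al., the sets in part 1 have at least two members. This leaves out only a lone valid IV for an absent relationship. Suppose we add the faithfulness condition used in their proof: $q_j=0$ only if $\gamma_{Y,j}$ and $\gamma_{U,j}$ vanish, and symmetrically for $p_j$. Then such an IV is identified too, because by Eq. (4) below the valid IVs for the two directions are exactly $\{j:r_j=a\}$ and $\{j:r_j=1/b\}$.

## 4 Repeated-Ratio Algorithm

Theorem 1 leads to a two-step procedure for $n$ independent observations. Hats denote sample versions, and $t_n=n^{-1/4}$.

**Algorithm 1.**

- **Step I (Finding valid IVs).** Discard $j$ unless $|\hat x_j|+|\hat y_j|>t_n$. Select each remaining $j$ for which another remaining $i$ satisfies $|\hat x_i\hat y_j-\hat y_i\hat x_j|\le t_n$.
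- **Step II (Directions and effects).** Assign a selected $j$ to $X\to Y$ if $\hat\tau|\hat x_j|-|\hat y_j|>t_n$, and to $Y\to X$ otherwise. Return $\hat a=\hat y_j/\hat x_j$ for the first $j$ assigned to $X\to Y$, and $\hat b=\hat x_j/\hat y_j$ for the first $j$ assigned to $Y\to X$. Return $0$ for a direction with no assigned variant.

**Theorem 2 (Correctness).** *Suppose that Assumptions 1–3 hold and the observed variables have finite fourth moments. With probability tending to one, Algorithm 1 assigns to each direction its largest valid IV set of size at least two, or nothing if there is no such set. Moreover, $(\hat a,\hat b)\to(a,b)$ in probability.*

## 5 Discussion

**The meaning of "generic".** One may ask whether Assumption 2 can be replaced by the exclusion of a set of measure zero. The next result says that it can, apart from one graphical pattern.

**Proposition 3 (Almost-Everywhere Version).** *Fix a graph for model (1) in which every $U_k$ points to both $X$ and $Y$. Suppose that no two variants have the same confounder as their only child. Then, outside a Lebesgue-null set of edge coefficients, Assumptions 1 and 3 imply the conclusions of Theorem 1.*

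The excluded pattern is the downstream choke point of Silva and Shimizu (2017). We adapt it to the feedback model to show that the exclusion cannot be dropped.

**Example 1 (Counterexample).** Take independent variants, independent Gaussian errors and nonzero coefficients in

$$
X=bY+\lambda U+R_X,\qquad Y=aX+\mu U+R_Y,
$$

where

$$
R_X=\gamma_1G_1+\gamma_2G_2+\varepsilon_2,\quad U=\gamma_3G_3+\gamma_4G_4+\varepsilon_1,\quad R_Y=\gamma_5G_5+\gamma_6G_6+\varepsilon_3 .
$$

Put $\kappa=\mu/\lambda$, $U'=R_X/\lambda$ and $R_X'=\lambda U$. Then $U=(X-bY)/\lambda-U'$. If $1+\kappa b\ne0$, the same observed variables therefore satisfy

$$
X=bY+\lambda U'+R_X',\qquad Y=\frac{(a+\kappa)X-\mu U'+R_Y}{1+\kappa b}.
$$

This is a model of the same form, with the roles of $\{G_1,G_2\}$ and $\{G_3,G_4\}$ exchanged. Its forward effect differs from $a$ by $\kappa(1-ab)/(1+\kappa b)\neq0$. Both models satisfy Assumptions 1 and 3 when $a,b,\mu$ are near zero. Up to relabelling the variants, the change of coefficients is a smooth involution, so it preserves null sets. Hence removing a null set does not restore identifiability. Condition (2) excludes this example, since it fails for $S=\{3,4\}$.

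**Pseudo-residuals.** The criterion of Xie et al. also follows from the ratios. Put $w_i=\operatorname{Var}(G_i)$. Because the variants are uncorrelated, the population TSLS coefficient of a set $S$ is

$$
\omega_S=\frac{\sum_{i\in S}w_ix_iy_i}{\sum_{i\in S}w_ix_i^2}.
$$

**Proposition 4 (Pseudo-Residual Criterion).** *Let $S$ be a set of at least two non-null variants such that every $\omega_{S\setminus\{j\}}$ is defined. Then $\operatorname{cov}(Y-\omega_{S\setminus\{j\}}X,\,G_j)=0$ for all $j\in S$ if and only if the members of $S$ share a ratio.*

Together with our Propositions 1 and 2 and the fact that $a\ne1/b$, this gives their characterization of valid sets. Their orientation statistic $\operatorname{corr}(G_j,Y)/\operatorname{corr}(G_j,X)$ equals $r_j/\tau$, so their orientation rule follows from (3).

**Dependent variants.** Suppose that $\operatorname{Cov}(\mathbf G)$ is invertible but not diagonal. Following Li et al. (2024), let $x_j,y_j$ be the coefficients of $G_j$ in the multiple regressions of $X$ and $Y$ on $\mathbf G$. Eq. (4) still holds, by linearity of regression, so the proof of Theorem 1 is unchanged. Validity as defined in Section 2.1 then means validity after adjusting for the other variants.

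## 6 Conclusion

We gave a short proof that the bi-directional MR model is identifiable under the assumptions of Xie et al. (2024). Assumption 2 ensures that only valid IVs repeat a ratio, Assumption 3 separates the two possible repeated values, and Assumption 1 ensures that every existing effect produces one. Our results concern identification and consistency. The finite-sample behaviour of Algorithm 1, including how it compares with the PReBiM algorithm of Xie et al., remains to be studied.

## A Proofs

Sections A.1–A.3 contain the entire proof of Theorem 1.

### A.1 Proof of Proposition 1

Take covariances with $G_j$ in (1) and divide by $\operatorname{Var}(G_j)$. This gives

$$
p_j=x_j-b\,y_j,\qquad q_j=y_j-a\,x_j. \tag{4}
$$

If $G_j$ is valid for $X\to Y$, then $q_j=0$ and $x_j\ne0$, so $r_j=a$. If it is valid for $Y\to X$, then $p_j=0$ and $y_j\ne0$, so $r_j=1/b$. ∎

### A.2 Proof of Proposition 2

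If $r_i=r_j$, then $(x_i,y_i)$ and $(x_j,y_j)$ are proportional. By (4), so are $(p_i,q_i)$ and $(p_j,q_j)$, that is, $p_iq_j-q_ip_j=0$. Both sums (2) for $S=\{i,j\}$ thus vanish, and by Assumption 2 the pair is valid for one direction. ∎

### A.3 Proof of Theorem 1

By Propositions 1 and 2, two variants share a ratio exactly when both are valid for $X\to Y$ or both are valid for $Y\to X$. The shared ratio $r$ is $a$ in the first case and $1/b$ in the second. By (3), we have $|r|<\tau$ in the first case and $|r|\ge\tau$ in the second. Applying this to all pairs in a set proves part 1.

It follows that a repeated ratio with $|r|<\tau$ equals $a$. If there is none, then $X\to Y$ has fewer than two valid IVs, and Assumption 1 gives $a=0$. The same reasoning with $|r|\ge\tau$ determines $b$. This proves part 2. Part 3 follows because, by Assumption 1, the set of all valid IVs of an existing relationship has at least two members. ∎

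### A.4 Proof of Theorem 2

The algorithm compares $t_n$ with estimates of finitely many quantities:

$$
|x_j|+|y_j|,\qquad |x_iy_j-y_ix_j|,\qquad \tau|x_j|-|y_j| .
$$

Each is a locally Lipschitz function of the covariance matrix, so it is estimated with error $O_P(n^{-1/2})$. Since $t_n\to0$ and $\sqrt n\,t_n\to\infty$, with probability tending to one each estimate exceeds $t_n$ exactly when its population value is positive. On this event, Step I selects the variants whose ratio is repeated, and Step II splits them according to whether $|r_j|<\tau$. Theorem 1 then gives the claim about the sets. The claim about $(\hat a,\hat b)$ follows from Theorem 1 and continuity, since the population denominators are nonzero by relevance. ∎

### A.5 Proof of Proposition 3

Assumption 2 was used only to conclude that two non-null variants with $p_iq_j=q_ip_j$ form a valid pair. We show that this implication holds outside a null set.

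A variant with no children has $p_j=q_j=0$, so it is null by (4) and $ab\ne1$. If two non-null variants both have $X$ as their only child, then each satisfies $y=ax$. Hence $x\neq0$ for each, and the pair is valid for $X\to Y$. The case where $Y$ is the only child of both is symmetric.

For every other pair of variants with children, the hypothesis lets us choose a child of $G_i$ and a different child of $G_j$. Set these two edge coefficients to $1$ and all other coefficients out of $G_i,G_j$ to $0$. Give $U_k$ the coefficients $(1,k)$ on $(X,Y)$. Then $(p_i,q_i)$ and $(p_j,q_j)$ are distinct members of the list

$$
(1,0),\ (0,1),\ (1,1),\ \dots,\ (1,m),
$$

so they are not proportional. Thus $p_iq_j-q_ip_j$ is a nonzero polynomial in the edge coefficients, and its zero set is null. Remove these finitely many zero sets. ∎

### A.6 Proof of Proposition 4

Let $A=\sum_{i\in S}w_ix_i^2>0$ and $B=\sum_{i\in S}w_ix_iy_i$. Then

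$$
\operatorname{cov}(Y-\omega_{S\setminus\{j\}}X,\,G_j)
=w_j\Big(y_j-\frac{B-w_jx_jy_j}{A-w_jx_j^2}\,x_j\Big)
=\frac{w_j\,(Ay_j-Bx_j)}{A-w_jx_j^2}.
$$

If this vanishes for all $j\in S$, then every $r_j$ equals $B/A$. Conversely, suppose that the members of $S$ share a ratio $r$. It is finite because $A>0$. Then $y_j=rx_j$ and $B=rA$, so every numerator vanishes. ∎
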